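# Choosing versus averaging stabilizations in bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The doubly stabilized bundle method of de Oliveira and Solodov combines two stabilizations by choosing one of them at each iteration. We ask what this choosing costs, and whether another way of combining is cheaper. For an $M$-Lipschitz convex function with a minimizer within distance $D$ of the starting point, a level method tuned to the accuracy $\varepsilon$ reaches it within $M^2D^2/\varepsilon^2+1$ oracle calls. Consider any deterministic method that keeps the full cutting-plane model, moves its center only on descent steps, and takes proximal, level or doubly stabilized steps with arbitrary parameter rules. We prove that in high dimension such a method needs $\Omega(MD/\varepsilon_0)$ additional calls in the worst case for one of the two accuracies $\varepsilon_0$ and $4\varepsilon_0$, even if it knows $M$, $D$ and $\varepsilon_0$. We then give a method that calls the oracle at a weighted average of all the level iterates. It needs only $O(1+\log(MD/\varepsilon_0))$ additional calls, simultaneously for all $\varepsilon\ge\varepsilon_0$, without knowing $M$ or $D$. This upper bound holds on any closed convex set and, up to the noise level, for inexact oracles. Both results count oracle calls only.

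**Keywords** Nonsmooth optimization · Bundle method · Oracle complexity · Lower bound · Inexact oracle

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

Consider the problem

$$f^{\inf}:=\inf_{x\in\mathcal X}f(x),\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ convex and $\mathcal X$ nonempty, closed and convex. At each iterate $x_i$, an oracle returns a value $f_i$ and a subgradient $g_i$. After $k$ calls, the cutting-plane model and the best value are

$$\check f_k(x):=\max_{i\le k}\{f_i+\langle g_i,x-x_i\rangle\},\qquad f_k^{\rm up}:=\min_{i\le k}f_i .$$

Given a stability center $\hat x_k$, the *doubly stabilized bundle method* of de Oliveira and Solodov [6] computes

$$x_{k+1}:=\arg\min\Big\{\check f_k(x)+\frac1{2\tau_k}|x-\hat x_k|^2:\ \check f_k(x)\le\ell_k,\ x\in\mathcal X\Big\}.\tag{2}$$

Dropping the level constraint gives the proximal iterate, and dropping $\check f_k$ from the objective gives the level iterate. By [6, Lemma 1], the solution of (2) is always one of these two points. The method therefore combines stabilizations by *choosing* among them.

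The reason for combining is that the right stabilization is not known in advance, and one would like to do as well as the best candidate. This raises a question that seems not to have been considered: *is choosing a good way to combine?* One could instead call the oracle at a point that none of the candidates proposes.

There is an exact benchmark for this question. Suppose that subgradients have norm at most $M$ and that a minimizer lies within distance $D$ of $x_1$. Run the level method with center $x_1$ and level $f_k^{\rm up}-\varepsilon$. As recalled in Sect. 3,

$$f_k^{\rm up}-f^{\inf}\ge\varepsilon\quad\Longrightarrow\quad k\le M^2D^2/\varepsilon^2 .\tag{3}$$

In high dimension this count is the best possible [8, 12]. Each accuracy thus has its own optimal stabilization. The number of calls that a method needs beyond (3), in the worst case, will be called its *excess* at the accuracy $\varepsilon$. We prove the following.

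- **Choosing has polynomial excess** (Theorem 1). Suppose a deterministic method keeps the full model and moves its center only on descent steps, or never. In high dimension, every rule for $\tau_k$ and $\ell_k$ has excess $\Omega(MD/\varepsilon_0)$ at one of the accuracies $\varepsilon_0$ and $4\varepsilon_0$. This already happens for unconstrained problems with exact oracles.
- **Averaging has at most logarithmic excess** (Theorem 2). With the same model and a fixed center, a suitable average of the level iterates has excess $O(1+\log(MD/\varepsilon_0))$ at every $\varepsilon\ge\varepsilon_0$. The method uses neither $M$, $D$ nor a lower bound for $f^{\inf}$.
- **Averaging needs no noise attenuation** (Theorem 3). The same count holds for the inexact oracles of [6] with bounded subgradients, with the same limiting accuracy as there.

The separation concerns the term that follows $M^2D^2/\varepsilon^2$. Our constants are large, and we make no claim about practical performance.

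The closest earlier result is due to Drori and Teboulle [8]. Their variant of Kelley's method attains the optimal error $MD/\sqrt N$ when $M$, $D$ and the horizon $N$ are given. Zoll and Grimmer [14] show that no fixed-step method is exactly optimal at every horizon. The level method [10], suitably designed proximal bundle methods [7, 11], and the parameter-free level methods of [9] attain the optimal order in their respective settings, but lose constant factors. For unknown $D$, the subgradient schemes of [4, 5] have nonasymptotic bounds that lose a doubly logarithmic or a logarithmic factor. We know of no earlier lower bound on the excess that covers all adaptive rules for the stabilization parameters.

Some of our tools are borrowed. Resisting oracles built from orthogonal cuts go back to Nemirovski and Yudin [12]. The projection estimate (10) extends the usual one for level methods [2, 3, 10]. The tilted average (11) is modeled on the aggregation of learning rates in MetaGrad [13], and power-law weights appear in [1].

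Section 2 proves the lower bound. Section 3 presents the averaged method and Sect. 4 analyzes it. Inexact oracles are treated in Sect. 5, and Sect. 6 lists what remains open.

Throughout, $|\cdot|$ is the Euclidean norm, $\langle\cdot,\cdot\rangle$ is the inner product, and $u_+:=\max\{u,0\}$.

## 2 The cost of choosing

In this section $\mathcal X=\mathbb R^n$ and the oracle is exact. Fix $m_f\in(0,1)$. A *choosing method* is a deterministic algorithm with $\hat x_1=x_1$ and the following two properties.

**(C1)** There are multipliers $\alpha_i\ge0$, positive only for linearizations active in $\check f_k$ at $x_{k+1}$, such that $x_{k+1}=\hat x_k-\sum_{i\le k}\alpha_ig_i$.

**(C2)** Either $\hat x_{k+1}=\hat x_k$, or $\hat x_{k+1}=x_{k+1}$ and
$$f(x_{k+1})\le f(\hat x_k)-m_f\big(f(\hat x_k)-\check f_k(x_{k+1})\big).$$

Property (C1) is the optimality condition shared by the proximal subproblem, the level subproblem and (2). The parameters may depend in any way on the past answers and on $M$, $D$, $\varepsilon_0$. Property (C2) is the descent test of [6], and it also allows a fixed center. So the class contains the tuned level methods in (3), and Algorithm 1 of [6] when all linearizations are kept.

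### 2.1 A resisting oracle

Suppose that $\rho:=MD/\varepsilon_0\ge 960/m_f$, and set

$$R:=\lfloor\rho/480\rfloor,\quad W:=30R,\quad L:=4W,\quad T:=WL,\quad \Theta:=1.2\,W,\quad b:=\frac1{200T}.$$

Then

$$L^2=4T,\qquad 64T\le\rho^2\le256T,\qquad bL\le m_f/16 .\tag{4}$$

After a translation and a rescaling of $x$ and $f$, we may assume that $x_1=0$, $\varepsilon_0=1$ and $M^2=1+b^2$.

Split the canonical basis into three groups: $e_1,\dots,e_{2T}$, then $d_1,\dots,d_{2T}$, and the remaining vectors $q_1,q_2,\dots$. For $0\le t\le 2T$ define the affine functions

$$\pi_t(x):=-\Theta-\frac1L\sum_{i\le t}\langle e_i,x\rangle,\qquad \Pi_t(x):=\pi_t(x)+\frac1L\sum_{i\le2T}\langle d_i,x\rangle .$$

By (4), their gradients have norm at most one.

The oracle builds a list of affine *pieces*, and keeps three counters $t,j,r$ that start at zero. During its *first stage*, it associates a candidate piece with the query $x$ by the first rule that applies.

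1. If $\Pi_t(x)>0$, the candidate is the *wall* $\Pi_t$.
2. If $t<T$ and $\pi_t(x)\le0$, it is the *tilted piece* $\langle e_{t+1},\cdot\rangle-b\pi_t$.
3. If $t\ge T$ and $\langle d_{j+1},x\rangle=0$, it is the *recycling piece* $\langle d_{j+1},\cdot\rangle$.
4. Otherwise it is the *plain piece* $\langle e_{t+1},\cdot\rangle$.

If the candidate is larger at $x$ than every piece in the list, it is added to the list, and its value and gradient are returned. Otherwise the call is *idle*, and a largest listed piece is returned. Thus $\check f_k$ is always the maximum of the listed pieces.

Adding a tilted or plain piece increases $t$ by one, and adding a recycling piece increases $j$. Adding a wall, or making an idle call, increases $r$. The first stage ends as soon as $r=R$, $j=2T$ or $t=3T/2$. In the *second stage* the candidate is $\langle q_i,\cdot\rangle$, with the first $q_i$ not yet used, and calls are answered in the same way.

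The idea is as follows. Tilted pieces bring the level $-4$ closer to the origin than it would be with orthogonal cuts. A wall can push that level away again, but the recycling pieces undo its effect. A choosing method can prevent recycling only by keeping a wall active. This forces it to meet a new wall every $O(L)$ calls, and walls give no progress on the level $-1$.

**Lemma 1** *Every returned value $f_k$ is nonnegative, and no piece, whenever it is added, exceeds $f_k$ at $x_k$.*

*Proof* By (C1) and (C2), $-x_k$ is a nonnegative combination of earlier gradients. So $x_k$ is orthogonal to all the vectors $e_i$ and $q_i$ not used before call $k$. Every gradient has nonnegative components along the $d_i$, so that $\langle d_i,x_k\rangle\le0$ and $\Pi_t(x_k)\le\pi_t(x_k)$.

In the second stage, the candidate and all later pieces vanish at $x_k$, which gives the assertion. For a call in the first stage, with current counter $t$, the four rules give

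$$f_k\ge\max\{0,\Pi_t(x_k)\},\qquad\text{and}\qquad f_k\ge-b\pi_t(x_k)\ \text{ if }t<T .$$

At $x_k$, a later wall has the value $\Pi_t(x_k)$. A later tilted piece, which exists only if $t<T$, has the value $-b\pi_t(x_k)$. Every other later piece has a nonpositive value. □

### 2.2 Counting the calls

The next lemma shows that walls never affect the stability center.

**Lemma 2** *Let $x=x_{k+1}$ be a query of the first stage, and put $\ell:=\check f_k(x)$. If a wall has a positive multiplier in* (C1)*, then $\ell<0$, $b|x|\le|\ell|/2$, and $\hat x_{k+1}=\hat x_k$.*

*Proof* For $c>0$ let $\zeta_c:=-c\sum_{i\le2T}(e_i+d_i)$, so that $|\zeta_c|=cL$. We have $\pi_t(\zeta_c)\ge-\Theta$. Also, $\Pi_t(\zeta_c)=-\Theta+c(t-2T)/L\le-c$ for $t\le3T/2$. Hence $\check f_k(\zeta_c)\le b\Theta-c$ throughout the first stage.

Put $c_0:=2b\Theta/m_f$. For any query $x$ of this stage, with model value $\ell$, put $c:=\max\{c_0,b\Theta-\ell\}$. Then $\check f_k(\zeta_c)\le\ell$, and (C1) gives $\langle\hat x_k-x,\zeta_c-x\rangle\le0$. Therefore

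$$|x-\zeta_c|\le|\hat x_k-\zeta_c| .\tag{5}$$

By (C1) and Lemma 1, $\ell\le\check f_k(\hat x_k)\le f(\hat x_k)$. So the values at the centers do not increase, and they lie between $0$ and $f_1=b\Theta$. If the center moves, (C2) then implies $\ell\ge-b\Theta/m_f$, and hence $c=c_0$. By (5) and induction, every center satisfies $|\hat x_k-\zeta_{c_0}|\le|\zeta_{c_0}|$, so that $|\hat x_k|\le2c_0L$. Using (5) again, we obtain for every query

$$|x|\le2cL+|\hat x_k|\le4cL .$$

Now suppose that a wall has a positive multiplier. It is then active at $x$, so $\ell\le-\Theta+4cL$. By (4), $4c_0L\le\Theta/2$. If $c=c_0$, we would get $\ell\le-\Theta/2$ and then $c\ge\Theta/2>c_0$, a contradiction.

Hence $c=b\Theta-\ell>c_0$, and the center does not move. Since $b\Theta<c/2$, we have $-\ell>c/2$. Finally, $b|x|\le4bLc\le c/4\le|\ell|/2$. □

**Lemma 3** *At most $T/10$ plain pieces are added. Consequently $t\le1.1\,T$, and the first stage ends with $r=R$ or $j=2T$ after at most $3.1\,T+R$ calls.*

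*Proof* Suppose a plain piece is added at the query $x$. Then $\langle d_i,x\rangle\ne0$ for some $i>j$. If $t\ge T$, this holds because rule 3 did not apply. If $t<T$, it holds because $j=0$ and $\Pi_t(x)\le0<\pi_t(x)$.

The vectors $d_i$ with $i>j$ have so far appeared only in walls. By Lemma 2, the center is orthogonal to them. Thus some listed wall $\Pi_{t'}$ has a positive multiplier, and $\Pi_{t'}(x)=\ell<0$, where $\ell$ is the model value at $x$.

For $t'<i\le t$, the list contains either $\langle e_i,\cdot\rangle$ or $\langle e_i,\cdot\rangle-b\pi_{i-1}$, and this piece is at most $\ell$ at $x$. As $\pi_{i-1}(x)\le|x|$, Lemma 2 gives $\langle e_i,x\rangle\le\ell+b|x|\le\ell/2$. Since rule 1 did not apply,

$$0\ge\Pi_t(x)=\Pi_{t'}(x)-\frac1L\sum_{t'<i\le t}\langle e_i,x\rangle\ge\ell+\frac{t-t'}{2L}|\ell| .$$

Hence $t'\le t\le t'+2L$. Different plain pieces are added at different values of $t$, and there are at most $R$ walls. So there are at most $(2L+1)R\le T/10$ plain pieces. The remaining claims follow because there are at most $T$ tilted pieces and $2T$ recycling pieces. □

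It remains to place a minimizer in each of the two outcomes.

**Theorem 1** *Let $\rho=MD/\varepsilon_0\ge960/m_f$ and $n\ge2\rho^2$. For every choosing method there exist an accuracy $\varepsilon\in\{\varepsilon_0,4\varepsilon_0\}$, an integer*

$$N\ \ge\ \frac{M^2D^2}{\varepsilon^2}+\frac{MD}{16000\,\varepsilon_0}-4,$$

*and a polyhedral convex $M$-Lipschitz function $f$ on $\mathbb R^n$, with an exact oracle and a minimizer within distance $D$ of $x_1$, such that $f_N^{\rm up}-f^{\inf}\ge\varepsilon$. Moreover, $f-f^{\inf}\ge\varepsilon$ on all of $x_1+\operatorname{span}\{g_1,\dots,g_N\}$.*

*Proof* Set $\varepsilon:=1$ if the first stage ends with $r=R$, and $\varepsilon:=4$ if it ends with $j=2T$. Let

$$N:=\lfloor\rho^2/\varepsilon^2+R/32\rfloor-2 .$$

This integer satisfies the stated bound. By (4) and Lemma 3, the first stage ends before call $N$. Answer $N$ calls, and then add one more piece $\langle q_i,\cdot\rangle$ with an unused $q_i$. At most $4T+N+1\le2\rho^2$ basis vectors are needed.

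Let $f$ be the maximum of all the pieces and the constant $-\varepsilon$. It is $M$-Lipschitz, and by Lemma 1 all the answers are exact for $f$. The last piece shows that $f\ge0$ on the span of the returned gradients, which contains the iterates. It thus suffices to find $x^*$ with $|x^*|\le D$ at which every piece is at most $-\varepsilon$.

Each piece other than a wall has its own basis vector. Choose the corresponding components of $x^*$, in order, so that these pieces equal $-\varepsilon$ at $x^*$. Set all other components to zero. In particular, $\langle e_i,x^*\rangle=-(\varepsilon+\delta_i)$, where $\delta_i:=-b\pi_{i-1}(x^*)$ for a tilted piece and $\delta_i:=0$ for a plain one. We claim that, for every value reached by $t$,

$$\big|\pi_t(x^*)-(t\varepsilon/L-\Theta)\big|=\frac1L\Big|\sum_{i\le t}\delta_i\Big|\le1 .\tag{6}$$

Indeed, for $i\le T$, relation (6) with index $i-1$ gives $|\pi_{i-1}(x^*)|\le3W$, and so $|\delta_i|\le3bW$. For $i>T$ we have $\delta_i=0$. As $3bWT/L<1$, the claim follows by induction.

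The same estimate gives $\sum\delta_i^2<10^{-4}$. If $P$ is the number of pieces other than walls, then

$$|x^*|^2/\varepsilon^2\le P+\frac2\varepsilon\sum_i\delta_i+10^{-4}.\tag{7}$$

*Case $\varepsilon=1$.* By (6) and Lemma 3, every wall satisfies
$$\Pi_t(x^*)\le\pi_t(x^*)\le1.1W-1.2W+1\le-1 .$$
Since $R$ calls were idle or added walls, $P\le N+1-R$. Also, $2\sum\delta_i\le2Tb(\Theta+1)\le0.37R$. So the right-hand side of (7) is at most $N+1-R/32$.

*Case $\varepsilon=4$.* Now $\langle d_i,x^*\rangle=-4$ for all $i$, and every wall satisfies
$$\Pi_t(x^*)\le4.4W-1.2W+1-8W\le-4 .$$
By (6), $\sum_{t=0}^{T-1}\pi_t(x^*)\ge T(0.8W-2)$. At most $T/10$ of these terms correspond to plain pieces, and each is at most $3W$. The remaining terms therefore sum to at least $T(0.5W-2)\ge13RT$, whence $\sum\delta_i\le-13R/200$. As $P\le N+1$, the right-hand side of (7) is again at most $N+1-R/32$.

By (4), $b^2(N+1)\le1$. In both cases we conclude that
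$$M^2|x^*|^2\le\varepsilon^2(N+2-R/32)\le\rho^2=M^2D^2 .\qquad\square$$

## 3 An averaged bundle method

We return to a general set $\mathcal X$, and keep the center at $x_1$. Levels are indexed by the reciprocal $s>0$ of their depth below the best value:

$$\mathbb X_k(s):=\{x\in\mathcal X:\ \check f_k(x)\le f_k^{\rm up}-1/s\},\qquad S_k:=\{s>0:\ \mathbb X_k(s)\ne\emptyset\}.$$

The set $S_k$ is empty or an unbounded interval, and $\mathbb X_{k+1}(s)\subset\mathbb X_k(s)$. For $s\in S_k$, the level iterate $z_k(s)$ is the projection of $x_1$ onto $\mathbb X_k(s)$. With $M_k:=\max_{i\le k}|g_i|$ and a parameter $\varepsilon_0>0$, define

$$y_k(s):=s\,(z_k(s)-x_1),\qquad \Phi_k(s):=M_k^2|y_k(s)|^2+\varepsilon_0s,\qquad \phi_k:=\inf_{S_k}\Phi_k .$$

The term $M_k^2|y_k(s)|^2$ measures the progress made on the level $s$, in units of oracle calls. If $S_k\neq\emptyset$, then $g_1\ne0$, and the first cut gives

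$$M_1|y_1(s)|\ge1\quad\text{for all }s\in S_1 .\tag{8}$$

**Proposition 1** *Let $S_k\ne\emptyset$. Then $\Phi_k$ is convex, $y_k$ is continuous on the interior of $S_k$, and there is a vector $y^*$ with*

$$M_k^2|y_k(s)-y^*|^2\le\Phi_k(s)-\phi_k\quad\text{for all }s\in S_k .\tag{9}$$

*For any $x_{k+1}\in\mathcal X$, put $u(s):=1+s\langle g_{k+1},z_k(s)-x_{k+1}\rangle$. Then*

$$|y_{k+1}(s)|^2\ge|y_k(s)|^2+u(s)_+^2/M_{k+1}^2\quad\text{for all }s\in S_{k+1}.\tag{10}$$

*Proof* Let $\mathcal P:=\{(y,s):s>0,\ x_1+y/s\in\mathbb X_k(s)\}$. This set is convex, being the intersection of the cone over $\mathcal X-x_1$ with finitely many half-spaces. The vector $y_k(s)$ has minimal norm in its section at $s$. So for $\theta\in[0,1]$,

$$\Phi_k(\theta s+(1-\theta)s')\le\theta\Phi_k(s)+(1-\theta)\Phi_k(s')-\theta(1-\theta)M_k^2|y_k(s)-y_k(s')|^2 .$$

This proves that $\Phi_k$ is convex, and hence continuous on the interior of $S_k$. Taking $\theta=1/2$ gives the same continuity for $y_k$.

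The function $M_k^2|y|^2+\varepsilon_0s$ attains its infimum $\phi_k$ over the closure of $\mathcal P$ at some $(y^*,s^*)$. Expanding around this point and using its optimality condition gives (9).

For $s\in S_{k+1}$, the new cut and the inequality $f_{k+1}^{\rm up}\le f_{k+1}$ imply that $\langle g_{k+1},z_{k+1}(s)-x_{k+1}\rangle\le-1/s$. Hence $\langle g_{k+1},y_k(s)-y_{k+1}(s)\rangle\ge u(s)$. Since $z_{k+1}(s)\in\mathbb X_k(s)$, the projection inequality gives
$$|y_{k+1}(s)|^2\ge|y_k(s)|^2+|y_{k+1}(s)-y_k(s)|^2 ,$$
and (10) follows. □

The level iterates will be weighted by a negative power of a convex function. We need two properties of such weights.

**Proposition 2** *Let $h$ be convex on an interval $S$ of positive length, with $B:=\inf_Sh>0$ and $\int_Sh^{-2}<\infty$. Let $\mathbb E$ denote expectation for the probability density proportional to $h^{-3}$. Then $\mathbb Eh\le3B$. Moreover, every affine function $A$ has $\mathbb E|A|<\infty$ and satisfies*

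$$|A(s)|\le21\,\frac{h(s)}B\,\mathbb E|A|\quad\text{for all }s\in S .$$

*Proof* We may assume that $B=1$. Let $Z:=\int_Sh^{-3}$, and let $w(t)$ be the length of the interval $\{h\le t\}$. For $t>1$, take a point where $h$ is arbitrarily close to $1$. On each side of this point $h$ lies below its chord, so

$$Z\ge w(t)\int_0^1\frac{d\theta}{(1+\theta(t-1))^3}=w(t)\,\frac{t+1}{2t^2}.$$

Thus $w(t)\le(2t-1)Z$ for $t>1$, and by monotonicity also for $t=1$. It follows that $\int_Sh^{-2}=\int_1^\infty2t^{-3}w(t)\,dt\le3Z$, which says that $\mathbb Eh\le3$.

For $s,s'\in S$ we have
$$|s-s'|\le w(\max\{h(s),h(s')\})\le(2h(s)+2h(s')-3)Z .$$
Averaging over $s'$ gives $\mathbb E|s-\cdot|\le5h(s)Z$. On the other hand, the density is at most $1/Z$, so the mean distance to any real number is at least $Z/4$. The slope $\beta$ of $A$ therefore satisfies $|\beta|Z\le4\,\mathbb E|A|$. Hence

$$|A(s)|\le\mathbb E|A|+|\beta|\,\mathbb E|s-\cdot|\le(1+20h(s))\,\mathbb E|A|\le 21h(s)\,\mathbb E|A| .\qquad\square$$

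Set $C:=24000$. For $\lambda<\phi_k$ define

$$F_k(\lambda):=\lambda-C\ln\int_{S_k}(\Phi_k(s)-\lambda)^{-2}\,ds .$$

The integral is finite because $\Phi_k(s)\ge\varepsilon_0s$. With $h=\Phi_k-\lambda$ and $B=\phi_k-\lambda$, we have $F_k'(\lambda)=1-2C/\mathbb Eh$. Since $B\le\mathbb Eh\le3B$, this derivative is positive when $B>2C$ and negative when $B<2C/3$. So $F_k$ has a maximizer, and every maximizer satisfies $\phi_k-\lambda\ge16000$.

**Algorithm 1: Averaged bundle algorithm**

**Step 0** (initialization) Take $x_1\in\mathcal X$ and $\varepsilon_0>0$. Call the oracle at $x_1$ and set $k=1$.

**Step 1** (stopping test) If $S_k=\emptyset$, stop and return an iterate with value $f_k^{\rm up}$.

**Step 2** (weights) Find a maximizer $\lambda_k$ of $F_k$.

**Step 3** (next iterate) Set

$$x_{k+1}:=\frac{\int_{S_k}s\,(\Phi_k(s)-\lambda_k)^{-3}\,z_k(s)\,ds}{\int_{S_k}s\,(\Phi_k(s)-\lambda_k)^{-3}\,ds}.\tag{11}$$

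**Step 4** (oracle call and loop) Call the oracle at $x_{k+1}$, increase $k$ by one, and return to Step 1.

We add three comments.

(a) The integrals in (11) converge by (9) and Proposition 2, and $x_{k+1}\in\mathcal X$. If the algorithm stops, then $\check f_k\ge f_k^{\rm up}$ on $\mathcal X$. With an exact oracle, the returned point then solves (1).

(b) The level method tuned to $\varepsilon$ takes $x_{k+1}=z_k(1/\varepsilon)$. Then $u(1/\varepsilon)=1$, and (8) and (10) give $M^2|y_k(1/\varepsilon)|^2\ge k$. While the error is at least $\varepsilon$, the minimizer lies in $\mathbb X_k(1/\varepsilon)$, so $|y_k(1/\varepsilon)|\le D/\varepsilon$. This proves (3). Choosing makes $u$ equal to one at a single level, whereas (11) makes it equal to one on average, with large weights on the levels that lag behind.

(c) If $\mathcal X=\mathbb R^n$, then $x_1-x_{k+1}$ is a nonnegative combination of the $g_i$. So (11) is the proximal iterate for a model that consists of one suitable aggregate linearization. In view of Theorem 2, Theorem 1 cannot be extended to models built by arbitrary aggregation.

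## 4 Complexity analysis

The quantity $\Lambda_k:=F_k(\lambda_k)$ is a smoothed minimum of $\Phi_k$. We show that each oracle call raises it by a full unit, apart from a correction when $M_k$ grows. This rests on the following inequality.

**Lemma 4** *Let $h$, $B$ and $\mathbb E$ be as in Proposition 2, with $B\ge16000$. Let $u=A+\xi$, where $A$ is affine and $\xi$ is measurable with $\xi^2\le h-B$. If $\mathbb Eu=1$, then*

$$\int_S(h+u_+^2-1)^{-2}\le\int_Sh^{-2}.$$

*Proof* Put $m:=\mathbb Eu_+\ge1$ and $p:=u_+/m$. Then $\mathbb Ep=1$ and $p\le u_+$, so it suffices to prove the inequality with $p$ in place of $u_+$.

We have $\mathbb E|u|=2m-1$, and Proposition 2 gives $\mathbb E|\xi|\le\sqrt{2B}$. Hence
$$\mathbb E|A|\le2m-1+\sqrt{2B}\le m(1+\sqrt{2B}).$$
Also, $|\xi|\le\sqrt{h-B}\le h/(2\sqrt B)$. As $p\le|A|/m+|\xi|$, the second part of Proposition 2 yields

$$4(p+1)\le h\left(\frac{84(1+\sqrt{2B})}B+\frac2{\sqrt B}+\frac4B\right)\le h .\tag{12}$$

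Let $\delta:=p^2-1\ge-1$. Then $(h+\delta)^2\ge h(h+2\delta)>0$, and therefore

$$\frac1{h^2}-\frac1{(h+\delta)^2}\ \ge\ \frac{2\delta}{h^2(h+2\delta)}\ =\ \frac{4(p-1)}{h^3}+\frac{2(p-1)^2\,\big(h-4(p+1)\big)}{h^3(h+2\delta)} .$$

The last term is nonnegative by (12). The term before it has zero integral, because $\mathbb Ep=1$. □

**Lemma 5** *If $S_{k+1}\ne\emptyset$, then $\Lambda_{k+1}\ge\Lambda_k+M_k^2/M_{k+1}^2$.*

*Proof* Let $\kappa:=M_k^2/M_{k+1}^2\in(0,1]$ and $h:=(\Phi_k-\lambda_k)/\kappa$, so that $B=\inf h\ge16000$. The function $u$ of Proposition 1 is the sum of an affine function of $s$ and of $\xi(s):=\langle g_{k+1},y_k(s)-y^*\rangle$. By (9), $\xi^2\le h-B$. By (11), $\mathbb Eu=1$.

Since $M_{k+1}\ge M_k$, inequality (10) implies that $\Phi_{k+1}\ge\Phi_k+\kappa u_+^2$ on $S_{k+1}\subset S_k$. In particular, $\lambda_k+\kappa<\phi_{k+1}$. By Lemma 4,

$$\int_{S_{k+1}}(\Phi_{k+1}-\lambda_k-\kappa)^{-2}\le\kappa^{-2}\int_{S_k}(h+u_+^2-1)^{-2}\le\int_{S_k}(\Phi_k-\lambda_k)^{-2}.$$

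Hence $\Lambda_{k+1}\ge F_{k+1}(\lambda_k+\kappa)\ge\Lambda_k+\kappa$. □

We next turn the growth of $\Lambda_k$ into a statement about the model.

**Lemma 6** *Suppose that $\check f_k(x)\le f_k^{\rm up}-\varepsilon$ for some $x\in\mathcal X$ and $\varepsilon>0$. Let $\nu\ge M_k^2|x-x_1|^2/\varepsilon^2$ and $a:=\varepsilon_0/\varepsilon$. Then $\nu\ge1$ and*

$$k\le\nu+a+\ln\nu+C\ln\frac{12(\nu+a)+4C}a .\tag{13}$$

*Proof* The first cut gives $\varepsilon\le M_1|x-x_1|$, so $1\le M_k^2/M_1^2\le\nu$. Lemma 5 and the inequality $\kappa\ge1+\ln\kappa$ then give

$$\Lambda_k-\Lambda_1\ge k-1-\ln\nu .$$

By (8), $\Phi_1(s)\ge1+\varepsilon_0s$. Thus

$$\Lambda_1\ge F_1(1-C)\ge1-C+C\ln(\varepsilon_0C).$$

For $s\ge1/\varepsilon$ we have $x\in\mathbb X_k(s)$, and so $\Phi_k(s)\le\nu(s\varepsilon)^2+a\,s\varepsilon$. Put $\theta:=C/(3(\nu+a)+C)\le1$. On the interval $[1/\varepsilon,(1+\theta)/\varepsilon]$,
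$$\Phi_k\le(\nu+a)(1+3\theta)\le\nu+a+C=:H .$$
Restricting the integral in $F_k$ to this interval, and then maximizing over the value of $H-\lambda_k>0$, we obtain

$$\Lambda_k\le\lambda_k+2C\ln(H-\lambda_k)-C\ln\frac\theta\varepsilon\le H-2C+2C\ln(2C)-C\ln\frac\theta\varepsilon .$$

These estimates combine to $k\le\nu+a+\ln\nu+C\ln\big(4C/(a\theta)\big)$, which is (13). □

Applying Lemma 6 at a minimizer gives the counterpart of Theorem 1.

**Theorem 2** *Suppose that the oracle is exact, that its subgradients on $\mathcal X$ have norm at most $M$, and that* (1) *has a solution within distance $D$ of $x_1$. If Algorithm 1 has $f_k^{\rm up}-f^{\inf}\ge\varepsilon>0$, then* (13) *holds with $\nu=M^2D^2/\varepsilon^2$. In particular, if $\varepsilon\ge\varepsilon_0$, then*

$$k\le\frac{M^2D^2}{\varepsilon^2}+2(C+1)\ln\frac{MD}{\varepsilon_0}+12C .\tag{14}$$

*Proof* A solution $x$ satisfies $\check f_k(x)\le f^{\inf}\le f_k^{\rm up}-\varepsilon$, so Lemma 6 applies. Let $\nu_0:=M^2D^2/\varepsilon_0^2$. If $\varepsilon\ge\varepsilon_0$, then $a\le1\le\nu\le\nu/a\le\nu_0$. The argument of the last logarithm in (13) is thus at most $(24+4C)\nu_0$. Since $1+C\ln(24+4C)\le12C$, we obtain (14). □

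## 5 Handling inexact data

Following [6], suppose now that the oracle returns $f_x$ and $g_x$ with

$$|f_x-f(x)|\le\eta,\qquad f_x+\langle g_x,\cdot-x\rangle\le f(\cdot)+\eta^g\qquad\text{for all }x\in\mathcal X,\tag{15}$$

where $\eta,\eta^g\ge0$ are unknown. It is shown in [6, Theorem 2] that the doubly stabilized method reaches the accuracy $\eta+\eta^g$ asymptotically, without noise attenuation. Algorithm 1 shares this property without any modification, and its count of oracle calls does not depend on the noise.

**Theorem 3** *Assume* (15)*, that $|g_x|\le M$ on $\mathcal X$, and that* (1) *has a solution within distance $D\ge\varepsilon_0/M$ of $x_1$. Let $\varepsilon\ge\varepsilon_0$, and let $x_k^{\rm best}$ be an iterate of Algorithm 1 with returned value $f_k^{\rm up}$. If the algorithm stops at iteration $k$, or if $k$ exceeds the right-hand side of* (14)*, then*

$$f(x_k^{\rm best})<f^{\inf}+\eta+\eta^g+\varepsilon .$$

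*Proof* Relation (8), Proposition 1 and Lemmas 4–6 involve only the returned pairs $(f_i,g_i)$. They do not use that these pairs come from a convex function, so they remain valid.

Suppose that $f_k^{\rm up}\ge f^{\inf}+\eta^g+\varepsilon$. By (15), a solution $x$ then satisfies $\check f_k(x)\le f_k^{\rm up}-\varepsilon$. Hence $S_k\ne\emptyset$, and Lemma 6 gives (14) as before. This contradicts the hypothesis. Therefore $f_k^{\rm up}<f^{\inf}+\eta^g+\varepsilon$, and the assertion follows from $f(x_k^{\rm best})\le f_k^{\rm up}+\eta$. □

## 6 Concluding remarks

Write $\nu_0=M^2D^2/\varepsilon_0^2$. With the full model and descent-based centers, choosing among stabilized iterates costs at least a multiple of $\sqrt{\nu_0}$ extra oracle calls in high dimension, even for only two accuracies. Averaging the level iterates costs at most a multiple of $1+\ln\nu_0$, for all accuracies above $\varepsilon_0$ together. Under these restrictions, no deterministic rule for $\tau_k$ and $\ell_k$ in (2) can close the gap.

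We have not determined the exact excess of choosing methods. For two accuracies, running the two tuned level methods one after the other has excess at most $\nu_0/16+1$. The true order thus lies between $\sqrt{\nu_0}$ and $\nu_0$. Theorem 1 also leaves out randomized rules, compressed bundles, and centers that move without descent.

Finally, Algorithm 1 stores every cut and integrates along the whole path of level iterates. It remains open whether a bounded bundle and a few quadratic programs per iteration suffice for a logarithmic excess.
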